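# Trading Size for Accuracy in Two-Stage Constrained Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage submodular maximization, $\ell$ elements are chosen so that $m$ monotone submodular functions, each maximized over these elements under its own constraint, have a large average. Under $p$-matroid constraints the known ratios decay like $1/p$. We ask whether this loss disappears if the algorithm may keep $K\ell$ elements, with $K$ independent of the numbers of elements and functions. Let $r$ bound the size of the feasible sets. For $p$-matroid constraints we give a randomized fixed-parameter algorithm with ratio $1-1/e-\epsilon$ and $K=(pr/\epsilon)^{O(pr^2/\epsilon)}$. For linear functions and matroids represented over a common field, we obtain ratio $1-\epsilon$ with $K=O(pr^{p-1}/\epsilon)$. Unless NP = RP, the ratio $1-1/e$ is optimal, $K\ge\exp(r^{\Omega(1)})$ is needed to reach it when $p$ is a large constant, and the bound for linear functions is tight up to logarithmic factors for fixed $p\ge3$ and $\epsilon=1/(5r)$. Under the same assumption, $p$-extendible constraints behave differently: for linear functions, the best ratio with constant $K$ is $1/p$, up to an arbitrarily small error.

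**Keywords:** Submodular maximization · Bicriteria approximation · Independence system constraints

## 1 Introduction

Many summarization and recommendation tasks ask for a feasible set that maximizes a monotone submodular function. Under one matroid constraint, [3] obtained the ratio $1-1/e$, which is optimal by [7]. Under a $p$-matroid constraint, [9] showed that greedy has ratio $1/(p+1)$, and [8] improved this by a constant factor for large $p$. By [13], the order $1/p$ cannot be improved in polynomial time unless NP $\subseteq$ BPP. For linear functions, [17] proved that greedy has ratio $1/p$ on the larger class of $p$-extendible systems.

The two-stage problem of [2] asks for one set of $\ell$ representatives that serves $m$ functions. For a second-stage cardinality constraint, [2] gave a ratio that tends to $1-1/e$ as the cardinality grows. For a matroid, [19] obtained $(1-e^{-2})/2$. Our starting point is the model of Yang et al. [20], in which every function has its own constraint. They state the ratio $(1-e^{-2})/(p+1)$ for $p$-matroids and $(1-e^{-2})/(r+1)$ for $p$-extendible systems, where $r$ is the largest size of a feasible set. Their journal version [21] raises the first ratio to $(1-e^{-(p+1)})/(p+1)$.

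These results treat $\ell$ as a hard limit, although the main purpose of the first stage is to get a set much smaller than the data. Keeping a separate solution for every function, as the Greedy-Sum benchmark of [20] does, gives a set that grows with $m$. We therefore ask:

*Can the loss in $p$ be removed by keeping $K\ell$ elements, for an overhead $K$ that depends on neither $m$ nor the size of the ground set?*

The answer separates the two constraint classes of [20]. In the table, ratios hold in expectation against the best set of size $\ell$, and the limits assume NP $\ne$ RP.

| Constraints | Functions | Ratio | Overhead | Limit |
|---|---|---|---|---|
| $p$-matroid | submodular | $1-1/e-\epsilon$ | $(pr/\epsilon)^{O(pr^2/\epsilon)}$ | ratio optimal; $\exp(r^{\Omega(1)})$ needed for large fixed $p$ |
| $p$-matroid | linear | $1-\epsilon$ | $O((p+1)^{pr}/\epsilon)$ | |
| $p$-matroid, common field | linear | $1-\epsilon$ | $O(pr^{p-1}/\epsilon)$ | tight up to logarithms for fixed $p\ge3$ and $\epsilon=1/(5r)$ |
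| $p$-extendible | linear | $1/p-\epsilon$ | $O(1/\epsilon)$ | ratio optimal for every constant overhead |

The first two algorithms run in fixed-parameter time with parameters $p,r,\epsilon$. The last two run in polynomial time for fixed $p$. All are bicriteria results, and none improves the ratio at $K=1$.

The closest earlier work concerns a single function. For linear functions, small sets that preserve the optimum are known for represented matroids [15,16] and for general ones [12]. A fixed-parameter $(1-1/e-\epsilon)$-approximation for one submodular function over a matroid intersection appears in [22], so we claim nothing new for $m=1$. An algorithm for one function does not by itself answer our question. All our lower bounds hold for constant $r$, where each single function can be optimized exactly in polynomial time.

Our main tool is a reduction from many functions to one. It combines the sampling argument of [6,11] with reweighting, in the way [5] constructs stable lotteries over committees. Our lower bounds follow the reduction pattern of [7].

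Section 2 fixes the notation and Sect. 3 gives the reduction. Section 4 treats $p$-matroid constraints, Sect. 5 treats $p$-extendible constraints, and Sect. 6 concludes.

## 2 Preliminaries

Let $\Omega$ be a ground set of size $n\ge2$. For each $i\in[m]$ we have a *scenario* $(f_i,\mathcal I^i)$, consisting of a non-negative monotone submodular function and an independence system, given by oracles. We may assume $f_i(\emptyset)=0$. Put

$$g_i(S)=\max_{T\subseteq S,\ T\in\mathcal I^i}f_i(T),\qquad G_m(S)=\frac1m\sum_{i=1}^m g_i(S),\qquad \mathrm{OPT}=\max_{|S|\le\ell}G_m(S).\tag{1}$$

We are given a bound $r$ on the size of all independent sets. An algorithm has *overhead* $K$ and *ratio* $\alpha$ if its output always satisfies $|S|\le K\ell$, and $\mathbb E\,G_m(S)\ge\alpha\,\mathrm{OPT}$.

We write $A+x$ for $A\cup\{x\}$ and $f(x\mid A)$ for $f(A+x)-f(A)$. When one scenario is considered we drop the index $i$. An element $x$ is a *loop* if $\{x\}\notin\mathcal I$.

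A *$p$-matroid* is the intersection of $p$ matroids $M_1,\dots,M_p$. We truncate each of them to rank at most $r$, which does not change the intersection. A *flat* is a set equal to its span. A *partition matroid* divides the elements into blocks with capacities. A system is *$p$-extendible* if, whenever $A\subseteq B\in\mathcal I$ and $A+x\in\mathcal I$, some $Y\subseteq B\setminus A$ with $|Y|\le p$ satisfies $(B\setminus Y)+x\in\mathcal I$.

We use two standard results.

**Fact 1** ([4, Theorem 2.2]). *Let $y_1,\dots,y_\tau\in[0,1]^\Omega$ be arbitrary. Let $\mu_1$ be the uniform distribution on $\Omega$, and let $\mu_{t+1}(x)$ be proportional to $\mu_t(x)\exp(y_t(x)\sqrt{8\ln n/\tau})$. Then every $o\in\Omega$ satisfies*
$$\sum_t y_t(o)\le\sum_t\sum_x\mu_t(x)y_t(x)+\sqrt{\tau\ln n/2}.$$

A *label cover* instance is a biregular bipartite graph on $U\cup V$ with a map $\pi_{uv}:\Sigma\to\Gamma$ on each edge. A labeling gives $V$ labels in $\Sigma$ and $U$ labels in $\Gamma$. It satisfies the edge $uv$ if $\pi_{uv}$ maps the label of $v$ to that of $u$.

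**Fact 2** ([18]; see [7] for regularity). *For every $\delta>0$ there are alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where none satisfies more than a $\delta$ fraction.*

## 3 From One Function to Many

### 3.1 Algorithm

The reduction applies to one-scenario procedures of the following form.

**Definition 1.** *A selection rule is a deterministic procedure that works in steps on an input $X\subseteq\Omega$. Each step forms an ordered list of some non-loops of $\Omega$, depending only on the outcomes of earlier steps. Its outcome is the first listed element that lies in $X$, or "none". Let $C(X)$ be the set of all selected elements. The rule is an $(\alpha,D)$-rule, where $\alpha\le1$, if every $X$ satisfies*
$$g(C(X))\ge\alpha\,g(X)\qquad\text{and}\qquad\sum_{x\in C(X)}f(\{x\})\le D\,g(C(X)).$$

Suppose each scenario $i$ has a rule $C_i$. The *gain* of $x$ against $S$ adds up the value of $x$ in the scenarios that would newly select it:
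$$\nabla(x,S)=\frac1m\sum_{i=1}^m f_i(\{x\})\cdot\mathbf 1[x\in C_i(S+x)\setminus S].$$
Let $W=\max_xG_m(\{x\})$. Then $0\le\nabla(x,S)\le W\le\mathrm{OPT}$, and we may assume $W>0$.

**Algorithm 1.** SampleAndReweight

1. Set $N=\lceil2D/\epsilon\rceil\ell$ and $\tau=\lceil2\ell^2\epsilon^{-2}\ln n\rceil$. Let $\mu_1$ be uniform on $\Omega$.
2. For $t=1,\dots,\tau$:
   - Draw $x_1,\dots,x_N$ independently from $\mu_t$.
   - Set $S_t=\{x_1,\dots,x_{N-1}\}$ and $S_t^+=S_t+x_N$.
   - Compute $\mu_{t+1}$ as in Fact 1, with $y_t(x)=\nabla(x,S_t)/W$.
3. Return $S_t^+$ for a uniformly random $t\in[\tau]$.

### 3.2 Theoretical Analysis

**Theorem 1.** *If every scenario has an $(\alpha,D)$-rule, then Algorithm 1 has ratio $\alpha-\epsilon$ and overhead $\lceil2D/\epsilon\rceil$, and it runs the rules $O(\tau mn)$ times. The ratio holds even if scenario $i$ may use only the elements of $C_i(S_t)\cup C_i(S_t^+)$.*

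*Proof.* Let $O$ attain OPT, and put
$$V_t=\frac1m\sum_i g_i\big(C_i(S_t)\cup C_i(S_t^+)\big)\le G_m(S_t^+).$$
We show below that
$$V_t\ge\alpha\,\mathrm{OPT}-\sum_{o\in O}\nabla(o,S_t),\tag{2}$$
$$\mathbb E\sum_x\mu_t(x)\nabla(x,S_t)\le\frac DN\,\mathbb E\,V_t.\tag{3}$$
Let $\bar V=\frac1\tau\sum_t\mathbb E\,V_t$. Average (2) over $t$, apply Fact 1 to each $o\in O$, and use (3). This gives
$$\bar V\ge\alpha\,\mathrm{OPT}-\ell\Big(\frac DN\bar V+W\sqrt{\frac{\ln n}{2\tau}}\Big)\ge\Big(\alpha-\frac\epsilon2\Big)\mathrm{OPT}-\frac\epsilon2\bar V.$$
Hence $\bar V\ge(\alpha-\epsilon)\mathrm{OPT}$. ∎

**Lemma 1.** *Inequality (2) holds.*

*Proof.* Write $S=S_t$ and fix $i$. Let $O_i\subseteq O$ attain $g_i(O)$, and let $Y$ consist of the $o\in O_i$ with $o\notin C_i(S+o)\setminus S$.

An element $o\in Y\setminus S$ is never selected on input $S+o$. By induction on the steps, the runs on $S$ and $S+o$ have the same lists and outcomes. Thus, in each step of the run on $S$, the element $o$ is either unlisted or listed after an element of $S$. This holds for all $o\in Y\setminus S$ at once, so a second induction gives $C_i(S\cup Y)=C_i(S)$. Therefore
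$$g_i(C_i(S))\ge\alpha\,g_i(S\cup Y)\ge\alpha f_i(Y)\ge\alpha f_i(O_i)-\sum_{o\in O_i\setminus Y}f_i(\{o\}).$$
Averaging over $i$ proves (2). ∎

**Lemma 2.** *Inequality (3) holds.*

*Proof.* Condition on the earlier rounds, and let $S^{-k}=\{x_h:h\ne k\}$. By symmetry, the left side of (3) equals $\mathbb E\,\nabla(x_k,S^{-k})$ for every $k\in[N]$. The index $k$ contributes in scenario $i$ only if $x_k\in C_i(S_t^+)$ and $x_k$ was drawn exactly once. Hence
$$\sum_{k=1}^N\nabla(x_k,S^{-k})\le\frac1m\sum_i\sum_{x\in C_i(S_t^+)}f_i(\{x\})\le DV_t.$$
Take expectations and divide by $N$. ∎

## 4 *P*-Matroid System Constraints

### 4.1 Algorithm

We give three selection rules. Ties are always broken by a fixed order of $\Omega$.

**Spread$(w,\lambda)$.** This rule takes a score $w:\Omega\to\mathbb R$ and an integer $\lambda\ge2$. It adapts the counting used in sunflower-type kernels [10] to flats. A *box* is a tuple $(F_1,\dots,F_p)$, where $F_a$ is a flat of $M_a$. It contains the elements of $\bigcap_aF_a$, and its *rank* is the sum of the ranks of the $F_a$. A box of rank $\rho$ is *full* if it contains $\lambda^\rho$ elements selected in the current call. A non-loop is *eligible* if it has not been selected in this call and lies in no full box. The rule repeatedly selects the eligible element of $X$ with the largest score, until none is left.

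**Tree$(\epsilon)$.** Set $L=\lceil1/\epsilon\rceil$ and $\lambda=\lceil2pr^2/\epsilon\rceil$. For a sequence $\mathbf s$ of elements, let $R(\mathbf s)$ be the random set that keeps each position independently with probability $1/L$. Put $w_{\mathbf s}(x)=\mathbb E f(x\mid R(\mathbf s))$. Start from the empty sequence. At a sequence $\mathbf s$ of length less than $rL$, call Spread$(w_{\mathbf s},\lambda)$ and recurse on $(\mathbf s,x)$ for every $x$ that this call selects.

**Tensor.** Here $f$ is linear, and each $M_a$ is represented by vectors $\mathbf u_a(x)\in\mathbb F^r$ over one field $\mathbb F$. (Longer vectors can be truncated in polynomial time over an extension field [14].) Let $\mathbf u(x)=\mathbf u_1(x)\otimes\dots\otimes\mathbf u_p(x)$. The rule repeatedly selects the heaviest $x\in X$ whose tensor lies outside the span of the tensors already selected. This is the representative-set technique of [15,16].

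### 4.2 Theoretical Analysis

**Theorem 2.** *Let $0<\epsilon\le1/2$, and let all constraints be $p$-matroids. Algorithm 1 achieves the following.*

*(a) For monotone submodular functions: ratio $1-1/e-\epsilon$ with overhead $(pr/\epsilon)^{O(pr^2/\epsilon)}$.*

*(b) For linear functions: ratio $1-\epsilon$ with overhead $\lceil2(p+1)^{pr}/\epsilon\rceil$.*

*(c) For linear functions, if the matroids of each scenario are given by matrices with $r$ rows over one field: ratio $1-\epsilon$ with overhead $\lceil2pr^{p-1}/\epsilon\rceil$.*

*In (a) and (b), the time is a function of $p,r,\epsilon$ times a fixed polynomial in $n,m$, and second-stage sets attaining the ratio are found as well. In (c), only $S$ is returned, using a number of arithmetic operations polynomial in $n,m,r^p$ and $1/\epsilon$.*

*Proof.* Apply Theorem 1. For (a) use Lemma 4, with $\epsilon/2$ in both statements. For (b) use Lemma 3, and for (c) use Lemma 5. In (a) and (b) the size of $C_i(S_t)\cup C_i(S_t^+)$ is bounded in terms of $p,r,\epsilon$, so its best independent subset can be found by enumeration. ∎

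**Lemma 3.** *Spread$(w,\lambda)$ selects at most $\lambda^{pr}$ elements, in time $\lambda^{O(p^2r^2)}\mathrm{poly}(n)$. For every non-loop $o\in X$ there is a nonempty set $P(o)$ of selected elements such that*

*(i) $w(x)\ge w(o)$ for all $x\in P(o)$, and*

*(ii) every flat of any $M_a$ that misses $o$ contains at most $|P(o)|/\lambda$ elements of $P(o)$.*

*For linear $f$, Spread$(f,p+1)$ is a $(1,(p+1)^{pr})$-rule.*

*Proof.* No element of a full box is eligible, so a box of rank $\rho$ never holds more than $\lambda^\rho$ selected elements. The box $(\Omega,\dots,\Omega)$ gives the size bound. The flats of a full box are spanned by its selected elements, since otherwise a box of smaller rank would be overfull. So at most $(\lambda^{pr}+1)^{pr}$ boxes need checking in each step.

If $o$ is selected, take $P(o)=\{o\}$. Otherwise consider the first time that a box $(F_1,\dots,F_p)$ containing $o$ becomes full. Let $\rho$ be its rank, and let $P(o)$ be its $\lambda^\rho$ selected elements. They were selected while $o$ was eligible, which gives (i). If a flat $F$ of $M_a$ misses $o$, then $F\cap F_a$ is a proper subflat of $F_a$. Thus $P(o)\cap F$ lies in a box of rank at most $\rho-1$, which gives (ii).

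Now let $f$ be linear and $\lambda=p+1$. Let $T\subseteq X$ be independent, and let $o\in T$ be unselected. The $p$ spans of $T-o$ miss $o$, so by (ii) some $x\in P(o)$ avoids all of them. Then $T-o+x$ is independent and at least as heavy as $T$. Repeating this gives $g(C(X))=g(X)$. Finally, $f(\{x\})\le g(C(X))$ for every selected $x$. ∎

**Lemma 4.** *Tree$(\epsilon)$ is a $(1-1/e-\epsilon,\ 2\lambda^{pr^2L})$-rule. Its time is a function of $p,r,\epsilon$ times a fixed polynomial in $n$.*

*Proof.* Every list depends only on earlier outcomes. The rule selects at most $\sum_{h=1}^{rL}\lambda^{prh}\le2\lambda^{pr^2L}$ elements, which gives the value of $D$. Each score is a weighted average of at most $2^{rL}$ marginal values, which together with Lemma 3 gives the time bound.

Write $C=C(X)$, and let $O=\{o_1,\dots,o_k\}$ attain $g(X)$. Follow a random path in the recursion tree, in $L$ passes of $k$ steps each. In step $j$ of pass $h$, append a uniformly random element $s_{h,j}$ of the set $P(o_j)$ of the current call to Spread.

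*Value.* We use the pass-by-pass analysis of [1]. Let $\mathbf s^h$ be the sequence after pass $h$, and let $\Phi_h=\mathbb E f(R(\mathbf s^h))$, with the path fixed. Appending $x$ to $\mathbf s$ raises $\mathbb E f(R(\mathbf s))$ by $w_{\mathbf s}(x)/L$. By Lemma 3(i), submodularity and monotonicity,
$$\Phi_h-\Phi_{h-1}\ge\frac1L\sum_jw_{\mathbf s^h}(o_j)\ge\frac1L\big(f(O)-\Phi_h\big).$$
Since $(1+1/L)^{L+1}\ge e$, every path satisfies
$$\Phi_L\ge\big(1-(1+1/L)^{-L}\big)f(O)\ge(1-1/e-\epsilon/2)f(O).\tag{4}$$

Choose $h_1,\dots,h_k\in[L]$ uniformly, independently of each other and of the path. Let $T=\{s_{h_j,j}:j\in[k]\}\subseteq C$. For any set $A$, keeping each of $s_{1,j},\dots,s_{L,j}$ with probability $1/L$ adds at most $\frac1L\sum_hf(s_{h,j}\mid A)$ to $f(A)$ in expectation. This is exactly the expected gain of $s_{h_j,j}$. Making this replacement for one $j$ at a time shows that $\mathbb E f(T)\ge\mathbb E\,\Phi_L$.

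*Feasibility.* Fix $h_1,\dots,h_k$ and reveal the path step by step. Start with $O'=O$, and replace $o_j$ by $s_{h_j,j}$ when that element is drawn. Suppose $O'$ is an independent set of size $k$ before this step. Then the $p$ spans of $O'-o_j$ miss $o_j$. By Lemma 3(ii), the new element avoids all of them with probability at least $1-p/\lambda$. Hence $T\in\mathcal I$ with probability at least $1-pr/\lambda$.

We have $f(T)\le g(C)$ when $T\in\mathcal I$, and $f(T)\le r\,g(C)$ always. Therefore
$$\mathbb E f(T)\le(1+pr^2/\lambda)\,g(C)\le(1+\epsilon/2)\,g(C).$$
With (4), this gives $g(C)\ge(1-1/e-\epsilon)f(O)$. ∎

**Lemma 5.** *Tensor is a $(1,pr^{p-1})$-rule.*

*Proof.* Let $T\subseteq X$ be independent, and let $o\in T$ be unselected. Then $\mathbf u(o)$ is a linear combination of tensors of selected elements at least as heavy as $o$. For each $a$, choose a linear functional $\varphi_a$ that vanishes on $\mathbf u_a(T-o)$ but not on $\mathbf u_a(o)$. The functional $\varphi_1\otimes\dots\otimes\varphi_p$ is nonzero on $\mathbf u(o)$, hence on $\mathbf u(x)$ for one of these selected elements $x$. So $\varphi_a(\mathbf u_a(x))\ne0$ for all $a$, and $T-o+x$ is independent. Repeating this gives $g(C(X))=g(X)$.

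Next let $A$ be the independent set built greedily from $X$ in order of decreasing weight. Let the subscript $\theta$ denote restriction to weights at least $\theta$. Since $A_\theta$ is a maximal independent subset of $X_\theta$, each element of $X_\theta$ is spanned by $A_\theta$ in some $M_a$. So the tensors of $X_\theta$ lie in $p$ subspaces, each of dimension at most $|A_\theta|r^{p-1}$. The selected tensors are linearly independent, and therefore $|C(X)_\theta|\le pr^{p-1}|A_\theta|$. Integrating over $\theta>0$ gives $f(C(X))\le pr^{p-1}f(A)\le pr^{p-1}g(C(X))$. ∎

### 4.3 Lower Bounds

**Theorem 3.** *Assume NP $\ne$ RP. The following statements hold for randomized polynomial-time algorithms, with $p$ and $r$ fixed and all matroids partition matroids.*

*(a) For coverage functions and $p=1$, no constant overhead gives a ratio above $1-(1-1/r)^r$.*

*(b) For every $\gamma>0$ there are $p$ and $t$ such that, for coverage functions and all large $r$, overhead $\exp(r^{1/t})$ does not give ratio $\gamma$.*

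*(c) For every $p\ge3$ there is $c_p>0$ such that, for linear functions and all large $r$, overhead $c_pr^p/\log^{p+1}r$ does not give ratio $1-1/(5r)$.*

Part (a) shows that the ratio in Theorem 2(a) is optimal. Part (b), which also holds for all larger $p$, shows that its overhead cannot be made polynomial in $r$. Truncated partition matroids are representable over $\mathbb Q$, so Theorem 2(c) reaches the ratio in part (c) with overhead $10pr^p$.

All parts use one reduction. A *gadget* is a fixed finite scenario with a set $E_0$ of *free* elements and a random tuple $(o_1(\xi),\dots,o_q(\xi))$ of other elements. Here $\xi$ is uniform on a finite set $\Xi$. For an integer $\Lambda$, let $R_\Lambda$ consist of $E_0$ and $\Lambda$ samples of each $o_j$, with all $q\Lambda$ samples independent. Put
$$c=\mathbb E\,g\big(E_0\cup\{o_1(\xi),\dots,o_q(\xi)\}\big),\qquad s=\mathbb E\,g(R_\Lambda),\qquad \bar g=\max_Xg(X).$$

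**Lemma 6.** *Fix a gadget, $\Lambda$ and $K$, and let $\theta=2Kq/\Lambda$. Consider instances whose scenarios arise from the gadget by deleting or duplicating non-free elements and adding loops. Unless NP = RP, no randomized polynomial-time algorithm with overhead $K$ has a ratio above $(s+\theta(\bar g-s))/c$ on these instances.*

*Proof.* Take a label cover instance with $\delta$ so small that $q^2\Lambda^2\delta\le\theta/4$. By taking disjoint copies, assume $|V|\ge2|E_0|$. Set
$$\Omega=E_0\cup(V\times\Sigma\times[q]),\qquad \ell=|E_0|+q|V|\le\tfrac32q|V|.$$

There is one scenario for each vertex $u\in U$, each sequence $v_1,\dots,v_q$ of its neighbors, and each map $\omega:\Gamma\to\Xi$. In this scenario, $(v_j,\sigma,j)$ is a copy of $o_j(\omega(\pi_{uv_j}(\sigma)))$. Each free element is a copy of itself, and all other elements are loops. A set is independent if it consists of copies of distinct gadget elements that form an independent set. Its value is the value of those elements. The instance has polynomial size, and $G_m$ can be evaluated in polynomial time.

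Suppose a labeling satisfies all edges. Take $E_0$ and all triples $(v,\sigma,j)$ in which $\sigma$ is the label of $v$. In each scenario this set contains a whole tuple, with $\xi$ equal to $\omega$ applied to the label of $u$. Hence $\mathrm{OPT}\ge c$.

Suppose instead that no labeling satisfies more than a $\delta$ fraction, and let $|S|\le K\ell$. Define the lists $A_j(v)=\{\sigma:(v,\sigma,j)\in S\}$. In a random scenario each $v_j$ is uniform on $V$, so $\sum_j\mathbb E|A_j(v_j)|\le\frac32Kq$. Some list is therefore longer than $\Lambda$ with probability at most $3\theta/4$.

For $j\ne j'$, consider the event that $A_j(v_j)$ and $A_{j'}(v_{j'})$ both have size at most $\Lambda$ and their projections to $\Gamma$ intersect. Label each $v$ by a random member of $A_j(v)$. Label each $u$ by the projection of a random member of $A_{j'}(v')$, for a random neighbor $v'$. Empty lists give arbitrary labels. The expected fraction of satisfied edges is at least the probability of the event divided by $\Lambda^2$. So the event has probability at most $\Lambda^2\delta$.

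Thus, with probability at least $1-\theta$ over $u,v_1,\dots,v_q$, the projected lists are pairwise disjoint and have size at most $\Lambda$. The map $\omega$ is then independent on all their members, so the gadget elements available in $S$ are distributed as a subset of $R_\Lambda$. Hence $G_m(S)\le s+\theta(\bar g-s)$.

In the first case, an algorithm with a larger ratio exceeds this value with constant probability, because $G_m\le\bar g$. In the second case it never does. This gives NP = RP. ∎

In the gadgets below, non-free elements lie only in blocks of capacity one. The construction therefore preserves partition matroids, with loops placed in a block of capacity zero. It also preserves coverage functions and linear functions.

*Proof of Theorem 3(a).* We use the partition system of [7]. Let $q=r$, $\Xi=[k]$ and $E_0=\emptyset$. The element $o_j(\xi)$ covers $\{z\in[r]^k:z_\xi=j\}$, and $f$ is the covered fraction. At most one element may be used for each $j$. Then $c=\bar g=1$. If the sampled values of $\xi$ are distinct, the covered sets are independent events of probability $1/r$. So $s\le1-(1-1/r)^r+(r\Lambda)^2/k$. Apply Lemma 6, taking first $\Lambda$ and then $k$ large. ∎

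*Proof of Theorem 3(b).* Fix an integer $b>20/\gamma$, and set
$$d=\lceil16b^2\ln(4b+1)\rceil,\qquad\Delta=32db^2,\qquad\eta=\frac1{8\Delta},\qquad t=8\Delta b.$$
Note that $\eta t=b$. For large $k$, consider the $q=tk^{t-1}$ axis-parallel lines of $[k]^t$. A *crossing* is a pair of distinct lines with a common point. Under a partial coloring of the lines by $\mathbb Z_{4b}$, a crossing is *bichromatic* if both its lines are colored and the colors differ. The coloring is *rough* if more than a $1/b^2$ fraction of the crossings are bichromatic.

*A test graph.* There is a graph $H$ of maximum degree at most $\Delta$, whose edges are crossings, in which every rough coloring has a bichromatic edge. To see this, sample $dq$ crossings independently and uniformly. By the Chernoff bound, a fixed rough coloring has fewer than $dq/(2b^2)$ bichromatic samples with probability at most $e^{-dq/(8b^2)}\le(4b+1)^{-2q}$. There are at most $(4b+1)^q$ partial colorings.

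Now delete each sample that has a line lying in at least $\Delta$ other samples. By Markov's inequality, a sample is deleted with probability at most $4d/\Delta=1/(8b^2)$. So with probability at least $3/4$, fewer than $dq/(2b^2)$ samples are deleted. With positive probability, the remaining samples form the required graph.

*The gadget.* There are no free elements. An element is a triple $(J,\chi,B)$, where $J$ is a line, $\chi\in\mathbb Z_{4b}$ and $B\subseteq J$. It covers $B\times\{\chi\}$, and $f$ is the number of covered pairs divided by $k^t$. Thus $\bar g\le4b$. A set is independent if it has at most one element per line and its coloring has no bichromatic edge of $H$.

This constraint is an intersection of $p=2\Delta(4b)^2+1$ partition matroids with unit capacities. One has a block for each line. For the others, split $H$ into $2\Delta$ matchings and orient the edges. For each matching and each ordered pair $\chi\ne\chi'$, take a matroid with one block $\{(J,\chi,\cdot)\}\cup\{(J',\chi',\cdot)\}$ per edge $(J,J')$ of the matching. All remaining blocks are singletons, and we repeat a matroid if needed to reach $p$.

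To define the random tuple, mark each pair $(i,y)\in[t]\times[k]$ independently with probability $\eta$. Let $\phi_i(y)$ be independent and uniform in $\mathbb Z_{4b}$ for marked pairs, and zero for the others. For the line $J$ through $z$ in direction $i$, set
$$o_J=(J,\chi_J,B_J),\qquad\chi_J=\sum_{i'\ne i}\phi_{i'}(z_{i'}),\qquad B_J=\{z'\in J:(i,z'_i)\text{ is marked}\}.$$
The lines through $z$ in directions $i$ and $i'$ have the same color exactly when $\phi_i(z_i)=\phi_{i'}(z_{i'})$. Also, $B_J$ is independent of $\chi_J$.

*The bound on $c$.* Discard each $o_J$ whose line lies on a bichromatic edge of $H$. The rest is independent. Consider a line $J$ of direction $i$ and a point $z\in J$ at which $J$ meets no $H$-neighbor. For $k\ge2\Delta$ there are at least $tk^t/2$ such pairs $(J,z)$.

Condition on $(i,z_i)$ being marked. Then $J$ is discarded with probability at most $2\Delta\eta=1/4$. Some other marked pair $(i',z_{i'})$ has $\phi_{i'}(z_{i'})=\phi_i(z_i)$ with probability at most $t\eta/(4b)=1/4$. If neither happens, $o_J$ is kept and is the only element covering $(z,\chi_J)$. Hence $c\ge(t/2)(\eta/2)=b/4$.

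*The bound on $s$.* Let $\Lambda=\lfloor e^{k/(6t)}\rfloor-1$, and condition on the colors of all samples in $R_\Lambda$. There are at most $(\Lambda+1)^q\le e^{k^t/6}$ ways to choose at most one sample per line. Fix an independent choice. Its coloring is not rough.

At each point $z$, fix a most frequent color among the colored lines through $z$. Let $n_z$ count the lines through $z$ that have another color. Each colored line through $z$ differs in color from at least $n_z$ of the others, so $z$ has at least $n_z^2$ ordered bichromatic crossings. The average of $n_z^2$ is therefore at most $t^2/b^2$, and $\sum_zn_z\le tk^t/b$.

At most $k^t$ covered pairs use the most frequent color at their point. Any other covered pair requires one of these $\sum_zn_z$ line–point incidences to belong to the chosen set $B$ of its line. These events are independent and have probability $\eta$, so their expected number is at most $k^t$. By the Chernoff bound, at least $2k^t$ of them occur with probability at most $e^{-k^t/3}$. A union bound over the choices gives $s\le3+4be^{-k^t/6}\le4$ for large $k$.

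Apply Lemma 6 with $K=\Lambda/(8bq)$, so that $\theta\bar g\le1$. The ratio is at most $5/(b/4)<\gamma$. Given a large $r$, take the largest $k$ with $q\le r$. Then $K=\exp(\Omega(r^{1/(t-1)}))\ge\exp(r^{1/t})$. ∎

*Proof of Theorem 3(c).* Index the matroids by $a\in\mathbb Z_p$. Let $\Xi=[k]^{\mathbb Z_p}$ and $q=\lceil p\log_2k\rceil+1$. The elements $o_j(\xi)$ are distinct and have weight 1. The free elements are:

- a *guard* $h_{a,j,y}$ of weight 3 for each $a$, each $j\in[q]$ and each $y\in[k]$;
- a *path* of $2q-1$ elements of weight 1 for each pair $(a,y)$.

The blocks are as follows. Capacities are one unless stated, and all other blocks are singletons.

- In $M_a$, the guard $h_{a,j,y}$ shares a block with all $o_j(\xi)$ that have $\xi_a=y$.
- In $M_{a+1}$, the guards $h_{a,j,1},\dots,h_{a,j,k}$ form a block of capacity $k-1$.
- In $M_{a+2}$, the guard $h_{a,j,y}$ shares a block with element $2j-1$ of path $(a,y)$.
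- Consecutive elements of path $(a,y)$ share a block, alternately in $M_a$ and $M_{a+1}$.

Let $T$ be independent. The sets $Y_{a,j}=\{y:h_{a,j,y}\notin T\}$ are nonempty. Put $\kappa=\sum_{a,j}(|Y_{a,j}|-1)$. The guards of $T$ weigh $3pq(k-1)-3\kappa$. Its non-free elements number at most $\sum_j|Y_{0,j}|\le q+\kappa$.

Path $(a,y)$ contributes at most $q$. It contributes $q$ only by using all its odd elements, which requires $y\in\bigcap_jY_{a,j}$. So the paths contribute at most $pk(q-1)+p+\kappa$. Altogether,
$$f(T)\le c^*-\kappa,\qquad\text{where}\quad c^*=3pq(k-1)+q+pk(q-1)+p\le4pqk.$$

If $f(T)=c^*$, then $\kappa=0$ and all these bounds are tight. There is then one $\xi$ with $Y_{a,j}=\{\xi_a\}$ for all $a,j$, and $T$ contains $o_1(\xi),\dots,o_q(\xi)$. Conversely, this tuple extends to weight $c^*$: add the guards with $y\ne\xi_a$, the odd elements of the paths $(a,\xi_a)$, and the even elements of all other paths. Hence $c=\bar g=c^*$.

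Let $\Lambda=\lfloor k^p/2\rfloor$. Then $R_\Lambda$ contains a whole tuple with probability at most $k^p2^{-q}\le1/2$, so $s\le c-1/2$. Lemma 6 with $K=\Lambda/(4q)$ excludes ratios above $1-1/(4c)$. Given a large $r$, take the largest $k$ with $4pqk\le r$. Independent sets then have size at most $c\le r$, and $K=\Omega_p(r^p/\log^{p+1}r)$. ∎

## 5 *P*-Extendible System Constraints

### 5.1 Algorithm

For a linear function, we run Algorithm 1 with the greedy rule. It repeatedly selects the heaviest new element of $X$ that keeps the selected set independent.

### 5.2 Theoretical Analysis

**Theorem 4.** *For linear functions and $p$-extendible constraints, ratio $1/p-\epsilon$ is achieved in randomized polynomial time with overhead $\lceil2/\epsilon\rceil$. Unless NP = RP, for fixed $p\ge2$ no randomized polynomial-time algorithm with constant overhead has a ratio above $1/p$, even if $r=p$ and $f_i(T)=|T|$ for all $i$.*

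*Proof.* A restriction of a $p$-extendible system is $p$-extendible, and greedy finds an independent set with at least a $1/p$ fraction of the maximum weight [17]. So the greedy rule is a $(1/p,1)$-rule, and Theorem 1 applies.

For the lower bound, let $q=p$, $\Xi=[k]$ and $E_0=\emptyset$, with all elements $o_j(\xi)$ distinct. A set is independent if all its elements have the same $\xi$. In the resulting scenarios, independent sets have size at most $p$. Such a system is $p$-extendible, since one may take $Y=B\setminus A$ in the definition.

We have $c=\bar g=p$. Also $g(R_\Lambda)=1$ whenever the sampled values of $\xi$ are distinct, so $s\le1+p(p\Lambda)^2/k$. Apply Lemma 6, taking first $\Lambda$ and then $k$ large. ∎

## 6 Conclusion

Under $p$-matroid constraints, an overhead depending only on $p$, $r$ and $\epsilon$ removes the dependence of the ratio on $p$. It gives $1-1/e-\epsilon$ for monotone submodular functions and $1-\epsilon$ for linear ones. Unless NP = RP, no such overhead beats $1/p$ under $p$-extendible constraints.

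Two quantitative gaps remain. For submodular functions and large fixed $p$, we know that the logarithm of the required overhead is polynomial in $r$, but not its exponent. For linear functions over a common field, our bounds match up to logarithms at $\epsilon=1/(5r)$, and the right overhead for constant $\epsilon$ is open.

## References

1. Badanidiyuru, A., Vondrák, J.: Fast algorithms for maximizing submodular functions. In: Proceedings of SODA (2014)
2. Balkanski, E., Mirzasoleiman, B., Krause, A., Singer, Y.: Learning sparse combinatorial representations via two-stage submodular maximization. In: Proceedings of ICML (2016)
3. Calinescu, G., Chekuri, C., Pál, M., Vondrák, J.: Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput. **40**(6) (2011)
4. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)
5. Cheng, Y., Jiang, Z., Munagala, K., Wang, K.: Group fairness in committee selection. In: Proceedings of EC (2019)
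6. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42**(2) (1995)
7. Feige, U.: A threshold of ln n for approximating set cover. J. ACM **45**(4) (1998)
8. Feldman, M., Ward, J.: Submodular maximization over a matroid k-intersection: multiplicative improvement over greedy. arXiv:2602.08473 (2026)
9. Fisher, M.L., Nemhauser, G.L., Wolsey, L.A.: An analysis of approximations for maximizing submodular set functions-II. In: Polyhedral Combinatorics. Springer (1978)
10. Flum, J., Grohe, M.: Parameterized Complexity Theory. Springer (2006)
11. Gärtner, B., Welzl, E.: A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput. Geom. **25**(4) (2001)
12. Huang, C.-C., Ward, J.: FPT-algorithms for the ℓ-matchoid problem with a coverage objective. SIAM J. Discrete Math. **37**(2) (2023)
13. Lee, E., Svensson, O., Thiery, T.: Asymptotically optimal hardness for k-set packing and k-matroid intersection. In: Proceedings of STOC (2025)
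14. Lokshtanov, D., Misra, P., Panolan, F., Saurabh, S.: Deterministic truncation of linear matroids. ACM Trans. Algorithms **14**(2) (2018)
15. Lovász, L.: Flats in matroids and geometric graphs. In: Combinatorial Surveys. Academic Press (1977)
16. Marx, D.: A parameterized view on matroid optimization problems. Theor. Comput. Sci. **410**(44) (2009)
17. Mestre, J.: Greedy in approximation algorithms. In: Proceedings of ESA (2006)
18. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**(3) (1998)
19. Stan, S., Zadimoghaddam, M., Krause, A., Karbasi, A.: Probabilistic submodular maximization in sub-linear time. In: Proceedings of ICML (2017)
20. Yang, R., Gu, S., Gao, C., Wu, W., Wang, H., Xu, D.: A two-stage constrained submodular maximization. In: Proceedings of AAIM, LNCS 11640, pp. 329–340 (2019)
21. Yang, R., Gu, S., Gao, C., Wu, W., Wang, H., Xu, D.: A constrained two-stage submodular maximization. Theor. Comput. Sci. **853** (2021)
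22. A (1−1/e−ε) FPT approximation for submodular maximization over matroid intersections, and applications. arXiv:2612.42921
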